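# Information Theoretic Measures for Clustering Validation without Ground Truth: Certificates and Optimal Selection Factors under Feature Subsampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering algorithms are often validated by running them on subsets of the features and measuring how well the results agree. We ask what this agreement reveals about the unknown true classes. We assume that the $N$ items are independent given their classes, and that all clusterings, including the true one, have at most $K$ clusters. We also assume a known bound $p<1$ on the overlap of the subsets. If the features are independent within classes, $p$ is the largest fraction of the subsets containing any one feature. Well conditioned Gaussian classes are also covered. The algorithms are arbitrary, and no separation between classes is assumed.

We prove that agreement with the ensemble, once adjusted for overlap, is a lower bound on mutual information with the truth. This holds for all clusterings at once, up to an error that vanishes as $N/K^2\to\infty$. It follows that, without labels, one can select an algorithm whose runs are within a constant factor of the best candidate's in distance to the truth. For balanced subsets we determine the optimal worst-case factor. It is $(1+p)/(1-p)$ for the variation of information, and $(1+\sqrt{5-4p})/(2-2p)$ for the normalized information distance pooled over runs. No factor independent of $K$ is possible for the Rand distance, or for any non-Shannon Tsallis version of the variation of information.

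**Keywords:** clustering comparison, consensus index, stability, model selection, variation of information, normalized information distance

## 1. Introduction

Clustering comparison measures serve two purposes. In external validation, a clustering is compared with a ground truth. In stability assessment there is no ground truth, and clusterings of perturbed data are compared with each other. The second practice is meant as a substitute for the first, so it matters how good a substitute it can be.

Vinh, Epps and Bailey (2010) studied information theoretic measures in both roles. They recommended the normalized information distance (NID), and showed when an adjustment for chance is needed. They then clustered microarray data repeatedly on random sets of 80% of the genes, and chose the number of clusters by maximizing the average pairwise agreement, called the *consensus index* (CI). The index usually peaked at or near the presumed number of classes. Its relation to the structure of the data was left for further investigation.

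Existing theory gives reason for doubt. When items are resampled, a clustering can be stable without reflecting any true classes (Ben-David et al., 2006; von Luxburg, 2010). We show that subsampling features behaves differently, under the assumptions of Section 2. We make three contributions.

1. We show that overlapping feature sets create a baseline agreement that adjustment for chance does not remove. We bound this baseline sharply, and prove that any agreement above it is information about the true classes. The result holds on a single data set, for any algorithm, with an error term independent of the number of features.

2. We show that external validation can be imitated without labels up to a constant factor. We find the best factor for the variation of information (VI) and for the pooled NID, and show that within the Tsallis family only Shannon's entropy admits a factor independent of $K$. The optimal rules involve a search over clusterings. A rule that costs no more than the CI attains a VI factor at most three times the optimal one.

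3. We give a consensus clustering whose distance to the truth is controlled by the impurity of the base clusters alone, however much they over-split the classes. When this impurity and the error term are small relative to the smallest class, it also gives the number of classes.

All proofs are in the Appendix.

## 2. A Brief Review of Validation by Consensus

Let $\mathcal P_K$ be the set of clusterings of $N$ items into at most $K$ clusters. Entropies $H$ and mutual informations $I$ are always the empirical ones, computed from contingency tables with natural logarithms. The variation of information
$$\mathrm{VI}(\mathbf U,\mathbf V)=H(\mathbf U|\mathbf V)+H(\mathbf V|\mathbf U)=H(\mathbf U)+H(\mathbf V)-2I(\mathbf U,\mathbf V)$$
is a metric (Meilă, 2007). The NID is $1-I(\mathbf U,\mathbf V)/\max\{H(\mathbf U),H(\mathbf V)\}$.

*Data.* There is a fixed, unknown ground truth $\mathbf Z\in\mathcal P_K$. Each item has a vector of $m$ features. These vectors are independent, and items in the same class have the same distribution. The features need not be numerical.

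*Ensembles.* Fix nonempty feature sets $T_1,\dots,T_B$, with $B\ge2$, and $M$ algorithms, all chosen independently of the data. Different parameter values count as different algorithms. Running algorithm $j$ on the features in $T_b$ gives a clustering $\mathbf U^j_b\in\mathcal P_K$ of all the items. Each run uses its own independent randomness and receives the items in a fresh, uniformly random order. Nothing else is assumed about the algorithms. We write
$$h_j=\frac1B\sum_b H(\mathbf U_b^j),\qquad \bar I_j(\mathbf W)=\frac1B\sum_b I(\mathbf W,\mathbf U^j_b).$$
The CI of algorithm $j$ is the average of a similarity measure over the pairs $(\mathbf U^j_b,\mathbf U^j_c)$ with $b\ne c$.

*External losses.* An observer who knew $\mathbf Z$ could score algorithm $j$ by its average VI or its pooled NID:
$$\mathrm{VI}_j=h_j+H(\mathbf Z)-2\bar I_j(\mathbf Z),\qquad \mathrm{NID}_j=1-\frac{\bar I_j(\mathbf Z)}{\max\{h_j,H(\mathbf Z)\}}.\tag{1}$$
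"Pooled" means that the entropies and mutual informations are averaged over the runs before the ratio is taken.

*Overlap.* Some assumption must tie $\mathbf Z$ to the data. Ours limits how much the feature sets have in common within a class. We assume that a number $1\le r<B$ is known such that, for the feature vector $X$ of an item from any class, and for all nonnegative measurable functions $g_b$,
$$\mathbf E\prod_{b=1}^B g_b(X_{T_b})^{1/r}\le\prod_{b=1}^B\big(\mathbf E\,g_b(X_{T_b})\big)^{1/r}.\tag{2}$$
With $r=B$ this would be Hölder's inequality, which always holds. We put
$$p=\frac rB,\qquad q=1-p,\qquad \rho=\frac{r-1}{B-1}.$$
Classical inequalities give (2) in the standard mixture models.

**Proposition 1** *Suppose each feature lies in at most $r_0<B$ of the sets $T_b$.*

*(a) If the features are independent within each class, then (2) holds with $r=r_0$. More generally, it holds if within each class they form independent groups, each meeting at most $r$ of the sets.*

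*(b) If each class is a nondegenerate Gaussian whose correlation matrix has condition number at most $\kappa$, then (2) holds with $r=B-(B-r_0)/\kappa$.*

We call the design *balanced* if every feature lies in exactly $r$ sets. With features independent within classes, a balanced version of the 80% scheme has $p=0.8$, and $B$ disjoint folds have $p=1/B$. Several clusterings $\mathbf Z$ may satisfy our assumptions for the same data. The results then apply to each of them.

## 3. Adjustment for Overlap

Two examples show why the CI cannot be taken at face value.

*Example 1: high consensus on pure noise.* Let there be a single class, with independent fair bits as features. Take a balanced design with sets of equal size. Let the algorithm group the items that agree on all the features it sees. As $N\to\infty$, both the normalized mutual information (NMI) and the adjusted mutual information (AMI) between runs $b$ and $c$ tend to $|T_b\cap T_c|/|T_b|$. Each feature lies in $r(r-1)$ of the $B(B-1)$ ordered intersections, so the CI tends to $\rho$. For the 80% scheme with many runs this is about $0.8$, even after adjustment for chance.

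*Example 2: a stable but coarse solution.* Let four equal classes form two well separated pairs. An algorithm that always returns the two pairs has CI equal to 1 and VI loss $\log 2$. An algorithm that finds all four classes, with a few random errors, has a smaller CI and a loss near zero. Maximizing the CI can therefore be worse than the best choice by any factor. This weakness of stability is well known (von Luxburg, 2010).

Our first theorem shows that Example 1 is the worst case. Section 4 deals with Example 2. Define the *overlap-adjusted information* of a clustering $\mathbf W$ by
$$J_j(\mathbf W)=\frac{\bar I_j(\mathbf W)-pH(\mathbf W)}{1-p}.$$
The ratio $J_j(\mathbf W)/H(\mathbf W)$ has the form of an adjusted index (Hubert and Arabie, 1985), with maximum $H(\mathbf W)$ and baseline $pH(\mathbf W)$. For $0<\delta<1$, put
$$\varepsilon=\frac{3K^2\log\big(e(1+N/K^2)\big)+\log(2M/\delta)}{N}.$$

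**Theorem 1** *Under the assumptions of Section 2, there is an event $\mathcal E$ of probability at least $1-\delta$ on which, for every $j$ and every $\mathbf W\in\mathcal P_K$,*
$$\bar I_j(\mathbf W)\le\min\{I(\mathbf W,\mathbf Z),\bar I_j(\mathbf Z)\}+pH(\mathbf W|\mathbf Z)+\varepsilon,\tag{3}$$
*and consequently*
$$J_j(\mathbf W)\le\min\{I(\mathbf W,\mathbf Z),\bar I_j(\mathbf Z)\}+\varepsilon/q.\tag{4}$$

The quantity $H(\mathbf W|\mathbf Z)$ is the part of the information in $\mathbf W$ that is unrelated to the classes. By (3), the ensemble can reproduce at most a fraction $p$ of it. By (4), the computable number $J_j(\mathbf W)$ certifies the quality of both $\mathbf W$ and the ensemble. The statement is uniform in $\mathbf W$. Hence $\mathbf W$ may be computed from all the features, tuned by hand, or chosen to maximize the certificate.

The error $\varepsilon$ tends to zero when $N/K^2\to\infty$ and $\log(M/\delta)=o(N)$. The same ratio $K^2/N$ controls the bound on expected mutual information in Theorem 7 of Vinh et al. (2010). It cannot be avoided here. Take one class, disjoint folds, and an algorithm that returns $K$ random clusters of equal size. Joint entropies are at most $\log N$, so $\bar I_j(\mathbf U_1^j)\ge\log(K^2/N)$. The error term in (3) must then be at least $\log(K^2/N)-(\log K)/B$.

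**Corollary 1** *Let the CI be built on the max, sum or sqrt version of the NMI or AMI. On $\mathcal E$, if every run of algorithm $j$ has entropy at least $h_0>0$, then*
$$\frac1B\sum_b\frac{I(\mathbf U^j_b,\mathbf Z)}{H(\mathbf U^j_b)}\ \ge\ \frac{\mathrm{CI}_j-\rho}{1-\rho}-\frac{\varepsilon}{qh_0}.$$

With a single class the left side is zero, so the CI cannot exceed $\rho$ by more than the error term. Example 1 attains this ceiling. At the other extreme, a CI near 1 forces the clusters to be nearly unions of true classes. Within our model, sufficiently high peaks of the CI therefore correspond to the truth or to coarsenings of it. This supports the suggestion of Vinh et al. that its peaks reflect a hierarchy.

## 4. Selection without Ground Truth

A *selector* is any rule, possibly randomized, that returns an index $\hat\jmath$. It may use the data, the design, the algorithms and their outputs, but not $\mathbf Z$. We compare its loss with $\min_j$ of the loss, which is what external validation would achieve. Table 1 summarizes the results.

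| Loss | Optimal factor | $p=0.8$ | $p=0.5$ | $p=0.1$ | $p\to0$ |
|---|---|---|---|---|---|
| VI | $\dfrac{1+p}{1-p}$ | 9 | 3 | 1.22 | 1 |
| Pooled NID | $\dfrac{1+\sqrt{5-4p}}{2(1-p)}$ | 5.85 | 2.73 | 1.75 | 1.62 |
| Rand distance; Tsallis VI with $\alpha\neq1$ | $\infty$ | $\infty$ | $\infty$ | $\infty$ | $\infty$ |

Table 1: Best factors independent of $K$ for balanced designs, up to a vanishing additive error.

### 4.1 The Variation of Information

Let $V_j$ be the average VI between distinct runs of algorithm $j$. Consider the two scores
$$\Phi_j=h_j-2\max_{\mathbf W\in\mathcal P_K}J_j(\mathbf W),\qquad \Psi_j=\frac{V_j}{1-\rho}-h_j.$$

**Theorem 2** *On $\mathcal E$, for every $j$,*
$$\mathrm{VI}_j-\frac{2\varepsilon}q\le\Phi_j+H(\mathbf Z)\le\frac{1+p}{1-p}\,\mathrm{VI}_j.$$
*Hence an index $\hat\jmath$ minimizing $\Phi_j$ satisfies*
$$\mathrm{VI}_{\hat\jmath}\le\frac{1+p}{1-p}\,\min_j\mathrm{VI}_j+\frac{2\varepsilon}q.$$
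*The same statements hold for $\Psi_j$, with the factor $1+2/(1-\rho)$.*

The unknown term $H(\mathbf Z)$ is the same for all candidates, so it does not affect their ranking. With $B$ folds that are independent within classes, the factor for $\Phi_j$ is $(B+1)/(B-1)$. The number of candidates enters only through $(\log M)/N$.

The score $\Psi_j$ uses only the pairwise tables already computed for the CI. For the balanced 80% scheme with many runs, it is about five times the average pairwise VI minus the average entropy. Its factor is then at most 11, against the optimal 9. The entropy term is what prevents the failure in Example 2.

### 4.2 The Normalized Information Distance

For the NID, the ranking of the candidates does depend on $H(\mathbf Z)$, and a different argument is needed. Let
$$\lambda=\frac{1+\sqrt{5-4p}}{2(1-p)},$$
the positive root of $q\lambda^2=\lambda+1$.

**Theorem 3** *There is a selector such that on $\mathcal E$, whenever $H(\mathbf Z)>0$,*
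$$\mathrm{NID}_{\hat\jmath}\le\lambda\left(\min_j\mathrm{NID}_j+\frac{\varepsilon}{H(\mathbf Z)}\right).$$

The selector considers every clustering that could play the role of $\mathbf Z$ in (3). We prove that a single algorithm is within the factor $\lambda$ for all of them.

### 4.3 Optimality of the Factors

For $\alpha>0$ with $\alpha\ne1$, the Tsallis entropy of a clustering with cluster proportions $\pi_i$ is $H_\alpha=(1-\sum_i\pi_i^\alpha)/(\alpha-1)$. It gives the generalized variation of information $2H_\alpha(\mathbf U,\mathbf V)-H_\alpha(\mathbf U)-H_\alpha(\mathbf V)$; see Romano et al. (2016). The limit $\alpha\to1$ is the VI. The case $\alpha=2$ is $(1-1/N)$ times the Rand distance, that is, one minus the Rand index. Let $\mathrm{VI}^\alpha_j$ be the average of this quantity between $\mathbf Z$ and the runs of algorithm $j$.

**Theorem 4** *Fix any balanced design with $r<B$. Let the loss $R_j$ and the constant $c\ge1$ be one of the following:*

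*(a) $R_j=\mathrm{VI}_j$ and $c<(1+p)/(1-p)$;*

*(b) $R_j=\mathrm{NID}_j$ and $c<\lambda$;*

*(c) $R_j=\mathrm{VI}^\alpha_j$ with $\alpha>0$, $\alpha\neq1$, and $c$ arbitrary.*

*Then there exist $K$, $\eta>0$ and two algorithms with the following property. For every large $N$ and every selector, there is a model with features independent within classes, and with $\mathbf Z\in\mathcal P_K$ and $H(\mathbf Z)\ge1/2$, in which*
$$\mathbf P\big(R_{\hat\jmath}>c\min_jR_j+\eta\big)\ge1/3.$$

Thus the choice of measure determines how well validation without labels can work. As the overlap decreases, the factor for the VI tends to 1, while the factor for the NID tends to the golden ratio.

### 4.4 An Application: Consensus and the Number of Clusters

Theorems 2 and 3 concern algorithms run on subsets of the features. The ensembles can also be used to judge other clusterings, such as those computed from the full data. Define the smallest average impurity
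$$\ell=\min_j\frac1B\sum_bH(\mathbf Z|\mathbf U^j_b).$$

**Theorem 5** *Let $\mathcal W\subseteq\mathcal P_K$ be nonempty and possibly data dependent. Let $\hat{\mathbf W}$ minimize $H(\mathbf W)-2\max_jJ_j(\mathbf W)$ over $\mathcal W$. On $\mathcal E$,*
$$\mathrm{VI}(\hat{\mathbf W},\mathbf Z)\le\frac{1+p}{1-p}\min_{\mathbf W\in\mathcal W}\mathrm{VI}(\mathbf W,\mathbf Z)+\frac{2(\ell+\varepsilon)}{1-p}.\tag{5}$$
*If every class has at least $\pi N$ items and the right side is less than $\pi/2$, then the number of clusters of $\hat{\mathbf W}$ with at least $\pi N/2$ items equals the number of classes.*

For $\mathcal W=\mathcal P_K$ the first term vanishes. With a single ensemble, $\hat{\mathbf W}$ then minimizes the average VI to the runs plus the penalty $pH(\mathbf W)$. It is a penalized centroid in the spirit of Strehl and Ghosh (2002). It recovers the classes whenever the base clusters are nearly pure and $\varepsilon$ is small, even if every run has far too many clusters.

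## 5. Related Work

Ben-David et al. (2006) related large sample stability under resampling of items to the uniqueness of the optimum of the clustering objective; von Luxburg (2010) surveys this theory. Meilă and Zhang (2021) certify that a clustering is close to all others that are as good for a given objective. Krupka and Tishby (2008) study generalization to unobserved features. Fu and Perry (2020) split both items and features to choose $K$ for $K$-means. Zhou et al. (2023) analyze consensus clustering under a model of random label perturbations. These works do not compare arbitrary algorithms by their distance to the latent classes.

The idea that agreement between conditionally independent views reveals accuracy is not new. Dasgupta et al. (2001) used it to bound the error of co-trained classifiers. Steinhardt and Liang (2016) estimate the risk of a given model from three independent views. Their conclusion is stronger than a constant factor, but their sample size depends on the smallest singular values of unknown conditional risk matrices. Our views may overlap, our algorithms are fitted to the very items being scored, and we need no rank condition.

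The closest earlier statement to Theorem 1 that we know is due to Wentworth and Lorell (2025). They show, at the level of distributions, that a variable nearly determined by each of several views is nearly determined by any variable that makes those views independent. For overlapping views, the distributional analogue of (3) follows from Shearer's inequality (Chung et al., 1986), which Gavinsky et al. (2015) used to obtain tail bounds. Theorem 1 instead concerns the contingency tables of one data set, uniformly over data-dependent clusterings. For $r=1$, our $J_j$ is a multiple of the correlation explanation objective of Ver Steeg and Galstyan (2014), applied to the runs.

The question of an optimal selection factor is modelled on density estimation (Bousquet et al., 2019). Our lower bounds use the standard device of two indistinguishable models. To our knowledge, the factors in Table 1 are new.

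## 6. Conclusion

Under the overlap condition (2), agreement between clusterings of feature subsets certifies information about the true classes. It supports a choice among arbitrary algorithms that is within a constant factor of external validation. We have determined the best such factor for the VI and the pooled NID, and shown that none independent of $K$ exists for the Rand distance.

The results have three limitations. Condition (2) is an assumption about the unknown classes, and strong dependence within classes pushes $p$ towards 1. The bounds need $N$ large compared with $K^2$, so they say little about data sets with only a few dozen items. Finally, we give no efficient method for the searches over $\mathcal P_K$. The certificate (4), the score $\Psi_j$, and Theorem 5 for a short list $\mathcal W$ need no such search.

## Appendix A. Proofs

**Proof (Proposition 1)** Part (a) is the inequality of Finner (1992). It states that if nonnegative $g_b$ are functions of independent variables, and each variable enters at most $r$ of them, then $\mathbf E\prod g_b^{1/r}\le\prod(\mathbf Eg_b)^{1/r}$.

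For (b) we use the geometric Brascamp–Lieb inequality (Ball, 1989; Barthe, 1998). If $G$ is a standard Gaussian vector, and orthogonal projections $\Pi_b$ and weights $c_b>0$ satisfy $\sum c_b\Pi_b=\mathrm{Id}$, then
$$\mathbf E\prod_b g_b(\Pi_bG)^{c_b}\le\prod_b\big(\mathbf Eg_b(\Pi_bG)\big)^{c_b}.$$
It is enough that $\sum c_b\Pi_b\preceq\mathrm{Id}$, since we can add rank one projections with $g=1$.

After centering and rescaling the features, $X=\Sigma^{1/2}G$, where $\Sigma$ is the correlation matrix. Then $X_{T_b}$ is a function of $\Pi_bG$, where $\Pi_b$ projects onto the span of the vectors $\Sigma^{1/2}e_g$ with $g\in T_b$. Let $F_b$ have columns $e_g$ for $g\notin T_b$, and let $\mu$ be the smallest eigenvalue of $\Sigma$. The kernel of $\Pi_b$ is the range of $\Sigma^{-1/2}F_b$, so
$$\mathrm{Id}-\Pi_b=\Sigma^{-1/2}F_b(F_b^\top\Sigma^{-1}F_b)^{-1}F_b^\top\Sigma^{-1/2}\succeq\mu\,\Sigma^{-1/2}F_bF_b^\top\Sigma^{-1/2}.$$
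Since $\sum_bF_bF_b^\top\succeq(B-r_0)\mathrm{Id}$, summing gives
$$B\,\mathrm{Id}-\sum_b\Pi_b\succeq(B-r_0)\mu\Sigma^{-1}\succeq\frac{B-r_0}{\kappa}\,\mathrm{Id}.$$
Hence $\sum_b\Pi_b\preceq r\,\mathrm{Id}$, and we take $c_b=1/r$. ■

**Proof (Theorem 1)** Fix $j$ and drop it from the notation. Represent clusterings by label vectors in $[K]^N$, with $z$ representing $\mathbf Z$. The number of $K\times K$ tables with total $N$ is
$$L=\binom{N+K^2-1}{K^2-1},\qquad\text{and}\qquad \log L\le K^2\log\big(e(1+N/K^2)\big).$$
For a stochastic matrix $\theta$, write $\theta(u|v)=\prod_i\theta(u_i|v_i)$. Gibbs' inequality gives
$$\theta(u|v)\le e^{-NH(u|v)}.\tag{6}$$
Equality holds for the matrix $\theta_t$ of conditional frequencies in the table $t$ of $(u,v)$, completed by the uniform distribution on unused labels of $v$. Each $\theta_t(\cdot|v)$ is a probability distribution on $[K]^N$. Therefore
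$$e^{-NH(u|v)}\le\sum_t\theta_t(u|v),\qquad\sum_ue^{-NH(u|v)}\le L.\tag{7}$$

*Step 1: the law of one run.* Permuting items within classes preserves the law of the data. Since each run receives the items in a random order, it also preserves the law of $U_b$. So, given its table $t$ against $z$, the vector $U_b$ is uniform on the set $S_t$ of vectors with that table.

Under $\theta_t(\cdot|z)$, the table $t$ is a most probable table. This is the standard fact that a type is most probable under its own distribution (Cover and Thomas, 1991, Section 12.1), applied within each class. Hence $|S_t|\,\theta_t(u|z)\ge1/L$ for $u\in S_t$. Let $\omega_t$ be the probability that $U_b\in S_t$. We obtain, for every $u$,
$$\mathbf P(U_b=u)\le L\sum_t\omega_t\,\theta_t(u|z)\le Le^{-NH(u|z)}.\tag{8}$$

*Step 2: two exponential moments.* Fix $w\in[K]^N$. By (8) and (7),
$$\mathbf E\,e^{N[I(w,U_b)-I(U_b,z)]}=\mathbf E\,e^{N[H(U_b|z)-H(U_b|w)]}\le L\sum_ue^{-NH(u|w)}\le L^2.$$
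The first inequalities in (7) and (8) also give
$$\mathbf E\,e^{-NH(w|U_b)}\le L\sum_{t'}\sum_t\omega_t\sum_u\theta_{t'}(w|u)\,\theta_t(u|z).$$
The innermost sum factorizes over the items. It equals $\theta(w|z)$, where $\theta$ is the composition of the two stochastic matrices. By (6), it is at most $e^{-NH(w|z)}$. Thus
$$\mathbf E\,e^{N[I(w,U_b)-I(w,z)]}=e^{NH(w|z)}\,\mathbf E\,e^{-NH(w|U_b)}\le L^2.$$
Put $\Delta_b(w)=I(w,U_b)-\min\{I(w,z),I(U_b,z)\}$. Adding the two bounds gives $\mathbf E\,e^{N\Delta_b(w)}\le2L^2$.

*Step 3: combining the runs.* Let $f_b=\mathbf E[e^{N\Delta_b(w)}\mid\text{data}]$. It depends only on the features in $T_b$ of the $N$ items. Inequality (2) extends to such functions. To see this, apply it to one item with the others held fixed. The integrated functions again depend only on the features in $T_b$, so the step can be repeated for each item.

The runs are independent given the data, and $r\ge1$. Jensen's inequality and the extended form of (2) therefore give
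$$\mathbf E\exp\Big(\frac Nr\sum_b\Delta_b(w)\Big)\le\mathbf E\prod_bf_b^{1/r}\le(2L^2)^{B/r}.$$

*Step 4: all clusterings at once.* Let $\bar\Delta(w)$ be the average of the $\Delta_b(w)$. Multiply the last bound by $e^{-NH(w|z)}$, sum over $w$ and use (7):
$$\mathbf E\sum_w\exp\Big(\frac Np\big[\bar\Delta(w)-pH(w|z)\big]\Big)\le L\,(2L^2)^{1/p}.$$
By Markov's inequality, with probability at least $1-\delta/M$, every $w$ satisfies
$$\bar\Delta(w)-pH(w|z)\le\frac{\log(2L^2)+p\log(LM/\delta)}N\le\varepsilon.$$
An average of minima is at most the minimum of the averages. A union bound over $j$ now proves (3).

Finally, let $x$ denote the minimum in (3). Then
$$\bar I(\mathbf W)-pH(\mathbf W)\le x-pI(\mathbf W,\mathbf Z)+\varepsilon\le qx+\varepsilon,$$
which is (4). ■

**Proof (Corollary 1)** Drop $j$, and let $\iota_c$ be the average of $I(\mathbf U_b,\mathbf U_c)$ over $b\ne c$. Separating the term $b=c$ in $\bar I(\mathbf U_c)$ gives
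$$J(\mathbf U_c)=\frac{\iota_c-\rho H(\mathbf U_c)}{1-\rho}.\tag{9}$$
Each version of the AMI is at most the corresponding NMI. The three normalizers are all at least the harmonic mean of the two entropies. So each of the six measures is at most
$$\frac12\left[\frac{I(\mathbf U_b,\mathbf U_c)}{H(\mathbf U_b)}+\frac{I(\mathbf U_b,\mathbf U_c)}{H(\mathbf U_c)}\right].$$
It follows that $\mathrm{CI}\le\frac1B\sum_c\iota_c/H(\mathbf U_c)$. Apply (4) with $\mathbf W=\mathbf U_c$, divide by $H(\mathbf U_c)$, and average over $c$. ■

**Proof (Theorem 2)** By (4), $\max_{\mathbf W}J_j(\mathbf W)\le\bar I_j(\mathbf Z)+\varepsilon/q$. With (1), this gives the lower bound on $\Phi_j+H(\mathbf Z)$.

Let $\ell_j=H(\mathbf Z)-\bar I_j(\mathbf Z)$, so that $\ell_j\le\mathrm{VI}_j$. The choice $\mathbf W=\mathbf Z$ has $J_j(\mathbf Z)=\bar I_j(\mathbf Z)-p\ell_j/q$. Hence
$$\Phi_j+H(\mathbf Z)\le\mathrm{VI}_j+\frac{2p}q\,\ell_j\le\frac{1+p}{q}\,\mathrm{VI}_j.$$

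For the pairwise score, (9) shows that the average of $J_j(\mathbf U_c^j)$ over $c$ is $h_j-V_j/(2-2\rho)$. The maximum of $J_j$ is at least this average, so $\Psi_j\ge\Phi_j$ and the lower bound carries over. The triangle inequality through $\mathbf Z$ gives $V_j\le2\mathrm{VI}_j$. Also $H(\mathbf Z)-h_j\le\ell_j\le\mathrm{VI}_j$. These two bounds give the factor $1+2/(1-\rho)$.

For either score, the selection bound follows by using the lower bound at $\hat\jmath$ and the upper bound at the best index. ■

**Proof (Theorem 3)** For $\mathbf Y\in\mathcal P_K$ with $H(\mathbf Y)>0$, define
$$G_j(\mathbf Y)=\max\{h_j,H(\mathbf Y)\},\qquad d_j(\mathbf Y)=1-\frac{\bar I_j(\mathbf Y)}{G_j(\mathbf Y)},\qquad\nu(\mathbf Y)=\min_j\Big[d_j(\mathbf Y)+\frac{\varepsilon}{G_j(\mathbf Y)}\Big].$$
Let $j(\mathbf Y)$ attain the minimum. Let $\mathcal Y$ be the set of those $\mathbf Y$ with $\nu(\mathbf Y)<1/\lambda$ for which (3) holds, for all $j$ and $\mathbf W$, with $\mathbf Y$ in place of $\mathbf Z$. This set is determined by the ensembles. For $\mathbf Y,\mathbf Y'\in\mathcal Y$, say that $\mathbf Y'$ *defeats* $\mathbf Y$ if
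$$d_{j(\mathbf Y)}(\mathbf Y')>\lambda\,\nu(\mathbf Y').$$

We show below that a nonempty $\mathcal Y$ has an undefeated member $\mathbf Y$. The selector returns $j(\mathbf Y)$, or any index if $\mathcal Y$ is empty. Then $d_{\hat\jmath}(\mathbf Z)\le\lambda\nu(\mathbf Z)$ on $\mathcal E$: this is trivial if $\nu(\mathbf Z)\ge1/\lambda$, and otherwise $\mathbf Z\in\mathcal Y$. The theorem follows, since $G_j(\mathbf Z)\ge H(\mathbf Z)$.

*Step 1: comparing two members.* Take $\mathbf Y,\mathbf Y'\in\mathcal Y$. Write $j=j(\mathbf Y)$, $G=G_j(\mathbf Y)$, $\nu=\nu(\mathbf Y)$, $\nu'=\nu(\mathbf Y')$ and $s=H(\mathbf Y)/H(\mathbf Y')$. By definition, $\bar I_j(\mathbf Y)-\varepsilon=(1-\nu)G$. Apply (3) with $\mathbf W=\mathbf Y$ and with $\mathbf Y'$ as the truth. The two terms of the minimum give
$$qH(\mathbf Y|\mathbf Y')\le H(\mathbf Y)-(1-\nu)G\le\nu H(\mathbf Y),\tag{10}$$
$$\bar I_j(\mathbf Y')\ge(1-\nu)G-pH(\mathbf Y|\mathbf Y').\tag{11}$$
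Now use (10) with the roles exchanged, together with $H(\mathbf Y|\mathbf Y')=H(\mathbf Y'|\mathbf Y)+H(\mathbf Y)-H(\mathbf Y')$. This gives
$$0\le\frac{H(\mathbf Y|\mathbf Y')}{H(\mathbf Y')}\le\frac{\nu'}q-(1-s).\tag{12}$$
There are two cases.

- Case 1: $H(\mathbf Y')\le G$. Then $G_j(\mathbf Y')\le G$. By (10) and (11), $\bar I_j(\mathbf Y')\ge(1-\nu/q)G$. Hence $d_j(\mathbf Y')\le\nu/q$.
- Case 2: $H(\mathbf Y')>G$. Then $s<1$ and $G_j(\mathbf Y')=H(\mathbf Y')$. By (11), (12) and $G\ge H(\mathbf Y)$,
$$d_j(\mathbf Y')\le1-s(1-\nu)+p\Big[\frac{\nu'}q-(1-s)\Big]=q(1-s)+s\nu+\frac pq\nu'.$$

Put $\gamma=q\lambda=(1+\sqrt{1+4q})/2$. Then $1<\gamma<2$, and the equation for $\lambda$ gives $\lambda-p/q=1+1/\gamma$. Suppose that $\mathbf Y'$ defeats $\mathbf Y$ and that $\nu\le\gamma\nu'$. Then Case 1 is impossible, and Case 2 yields
$$s<1\qquad\text{and}\qquad q(1-s)+s\nu>(1+1/\gamma)\nu'.\tag{13}$$

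*Step 2: finding an undefeated member.* Let $\mathbf Y_1$ minimize $\nu$ over $\mathcal Y$. Suppose that $\mathbf Y_2$ defeats $\mathbf Y_1$ and $\mathbf Y_3$ defeats $\mathbf Y_2$. Write $\nu_i=\nu(\mathbf Y_i)$, $s_1=H(\mathbf Y_1)/H(\mathbf Y_2)$ and $s_2=H(\mathbf Y_2)/H(\mathbf Y_3)$.

Since $\nu_1\le\nu_2$, (13) applies to the first pair. It gives
$$\nu_2-q(1-s_1)<\nu_1-\nu_2/\gamma.\tag{14}$$
The left side is nonnegative by (12), so $\nu_2<\gamma\nu_1\le\gamma\nu_3$. Hence (13) also applies to the second pair: $s_2<1$ and
$$q(1-s_2)+s_2\nu_2>(1+1/\gamma)\nu_3.$$
Applying (12) to $\mathbf Y_1$ and $\mathbf Y_3$ gives
$$q(1-s_2)+s_2\,q(1-s_1)=q(1-s_1s_2)\le\nu_3.$$
Subtracting, $s_2[\nu_2-q(1-s_1)]>\nu_3/\gamma$. With $s_2<1$ and (14), this implies $\nu_2+\nu_3<\gamma\nu_1\le2\nu_1$. That contradicts the minimality of $\nu_1$. So either $\mathbf Y_1$ is undefeated, or any member that defeats it is. ■

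**Proof (Theorem 4)** In each part we draw the items independently from one distribution with finite support. We define two ground truths, $\mathbf Z^1$ and $\mathbf Z^2$, as functions of an item's features. Given either class label, the features are independent. We take $K$ large enough for both truths and both algorithms.

By the law of large numbers, all entropies and losses converge in probability as $N\to\infty$. Both truths will have limiting entropy at least $\log2$. We arrange that the limiting losses are positive, that their ratio exceeds $c$ under each truth, and that the two truths favor different algorithms.

This is sufficient. The selector's input is the same under both truths. So for one of them it picks the worse algorithm with probability at least $1/2$. For a small fixed $\eta$ and large $N$, the failure event in the theorem then occurs, together with $H(\mathbf Z)\ge1/2$, with probability at least $1/3$. Conditioning on the class labels and averaging gives a fixed ground truth with the same property.

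Below we use that the average of $|T_b|$ is $pm$, because the design is balanced.

(a) Feature $g$ is a pair $(\xi^1_g,\xi^2_g)$ of fair bits, all independent. The truth $\mathbf Z^k$ groups items by the vector $\xi^k$. Algorithm $j$ groups items by the bits $\xi^j_g$ that it sees. Under $\mathbf Z^k$, algorithm $k$ has limiting loss $(1-p)m\log2$. The other has limiting loss $(1+p)m\log2$.

(b) Let $A,C,\xi_1,\dots,\xi_m$ be independent and uniform on finite sets. Let $A$ have entropy $a$, let $C$ have entropy $x$, and let each $\xi_g$ have entropy $y/m$. Feature $g$ is $(A,C,\xi_g)$. The truth $\mathbf Z^1$ groups items by $(A,C)$, and $\mathbf Z^2$ groups them by $(A,C,\xi_1,\dots,\xi_m)$.

Algorithm 1 groups items by $A$. Algorithm 2 groups them by everything it sees, together with an independent uniform label of entropy $y'$ that it draws for each item. Write the NID as a fraction with denominator $\max\{h_j,H(\mathbf Z)\}$. The limiting numerators are as follows.

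| | Algorithm 1 | Algorithm 2 |
|---|---|---|
| $\mathbf Z^1$ | $x$ | $py+y'$ |
| $\mathbf Z^2$ | $x+y$ | $\max\{y',qy\}$ |

All the limiting denominators lie between $a$ and $a+x+y+y'$. With large alphabets we can make $x/y$ arbitrarily close to $1/\lambda$, make $y'/y$ arbitrarily close to $q$, and make $a/y$ arbitrarily large. Under $\mathbf Z^1$, the ratio $R_2/R_1$ then approaches $\lambda$. Under $\mathbf Z^2$, the ratio $R_1/R_2$ approaches $(1+1/\lambda)/q=\lambda$.

(c) Every feature reveals a fair variable $A\in\{1,2\}$, which we call the side of the item. The first feature also carries an independent variable $\xi$, uniform on $n\ge2$ values. The truth $\mathbf Z^k$ splits side $k$ into $n$ classes according to $\xi$, and keeps the other side as one class. Algorithm $j$ splits side $j$ into $n$ clusters using its own independent uniform labels, and keeps the other side as one cluster.

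Put $\tau=n^{1-\alpha}$. For each truth and each run, $\sum_i\pi_i^\alpha$ tends to $2^{-\alpha}(1+\tau)$. For the joint table of $\mathbf Z^k$ and a run of algorithm $j$, it tends to $2^{-\alpha}\cdot2\tau$ if $j\ne k$, and to $2^{-\alpha}(1+\tau^2)$ if $j=k$. The limiting losses are therefore
$$\frac{2^{1-\alpha}(1-\tau)}{\alpha-1}\quad(j\ne k),\qquad\qquad\frac{2^{1-\alpha}\,\tau(1-\tau)}{\alpha-1}\quad(j=k).$$
Both are positive, and the larger is $n^{|1-\alpha|}$ times the smaller. This exceeds $c$ for large $n$. Changing the truth exchanges the two losses. ■

**Proof (Theorem 5)** Put $Q(\mathbf W)=H(\mathbf W)+H(\mathbf Z)-2\max_jJ_j(\mathbf W)$, so that $\hat{\mathbf W}$ minimizes $Q$ over $\mathcal W$. By (4),
$$\mathrm{VI}(\hat{\mathbf W},\mathbf Z)\le Q(\hat{\mathbf W})+2\varepsilon/q.$$
For any clusterings, $H(\mathbf W|\mathbf U)\le H(\mathbf W|\mathbf Z)+H(\mathbf Z|\mathbf U)$. So the index $j$ attaining $\ell$ has $\bar I_j(\mathbf W)\ge I(\mathbf W,\mathbf Z)-\ell$. Hence
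$$qQ(\mathbf W)\le(1+p)H(\mathbf W)+qH(\mathbf Z)-2I(\mathbf W,\mathbf Z)+2\ell=(1+p)H(\mathbf W|\mathbf Z)+qH(\mathbf Z|\mathbf W)+2\ell.$$
This proves (5).

For the last claim, mark one largest cell in each row and one in each column of the table of $(\hat{\mathbf W},\mathbf Z)$. The entropy of a distribution with largest probability $x$ is at least $-\log x\ge1-x$. So the fractions of items outside the row marks and outside the column marks are bounded by the two conditional entropies.

The cells marked both ways thus form a matching between clusters and classes. It misses at most $N\,\mathrm{VI}(\hat{\mathbf W},\mathbf Z)<\pi N/2$ items. Every class is therefore matched to its own cluster, which has more than $\pi N/2$ items. Every unmatched cluster has fewer than $\pi N/2$ items. ■
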